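# Polynomial Inapproximability of Equilibria in Strategic Network Creation for Greedy Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that build their own communication network weigh the price of links against the quality of their routes. Berger, Friedrich, Lenzner, Machaira and Ruff model this by a game in which $n$ agents in a metric space buy edges at price $\alpha$ to shorten their greedy routing paths. They efficiently construct approximate Nash equilibria with factor $5$ in the plane, $O(\log n)$ in 1-2-metrics, and $\alpha+1$ in general metrics.

We show that the polynomial dependence on $\alpha$ cannot be removed from efficient constructions, unless PPAD is solvable in polynomial time. For $\alpha=n$ and every $\varepsilon>0$, computing an $\alpha^{1/8-\varepsilon}$-approximate equilibrium is PPAD-hard. This holds even for high-dimensional Euclidean instances that have a constant-factor approximate equilibrium. In the other direction, we achieve factor $O(\log n+\alpha^{1/6}\log^{2/3}n)$ in polynomial time in every metric. More generally, we obtain a dichotomy for $\alpha=\lceil n^a\rceil$ with fixed rational $a>0$. If $1/2<a<3/2$, then some polynomial factor is PPAD-hard. Otherwise, the best efficiently achievable factor is $\Theta(\log n)$, unless P = NP.

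## 1 Introduction

Under greedy routing, a packet always moves to a neighbor that is closer to its destination. This makes routing tables unnecessary, but it only works well in suitable networks. Berger et al. [2] asked which networks arise if the nodes buy their links selfishly, each caring about its own expenses and its own greedy paths.

Their game need not have an exact equilibrium, so they construct approximate ones. In the plane and in 1-2-metrics, their constructions exploit the geometry and achieve small factors. In general metrics they use the complete graph, which gives factor $\alpha+1$. This bound looks weak, in particular because each single agent can approximate its best response within $O(\log n)$.

In this paper, we investigate how far it can be improved. It turns out that satisfying all agents at once is much harder than satisfying one, and that this depends sharply on the edge price.

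### 1.1 Model and Preliminaries

We use the model of [2]. The agents are the $n\ge2$ points of a metric space $(\mathcal P,d)$, given by a rational distance matrix. Agent $u$ picks a strategy $S_u\subseteq\mathcal P\setminus\{u\}$ and builds a directed edge of length $d(u,w)$ to each $w\in S_u$. We identify a strategy-profile $\mathbf s$ with the resulting network.

A path to $v$ is *greedy* if each edge strictly decreases the distance to $v$. The *stretch* from $u$ to $v$ is the length of a shortest greedy $u$-$v$-path divided by $d(u,v)$. If there is no such path, it is a large penalty $Z$. *Greedy routing is enabled* if all pairs have a greedy path. The cost of $u$ is
$$c_u(\mathbf s)=\alpha|S_u|+\sum_{v\ne u}\mathrm{stretch}(u,v),$$
the sum of its *edgecost* and its *stretchcost*. Let $\mathrm{opt}_u$ be the cost of a best response of $u$ to $\mathbf s$. The profile is a *$\beta$-approximate Nash equilibrium* ($\beta$-NE) if $c_u(\mathbf s)\le\beta\,\mathrm{opt}_u$ for all $u$.

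Our bounds use the two quantities
$$\nu=\max\Big\{1,\frac n\alpha\Big\},\qquad \rho=\frac{n^{3/2}}{\alpha\nu^2}=\min\Big\{\frac{\alpha}{\sqrt n},\frac{n^{3/2}}{\alpha}\Big\}.$$
Note that $\rho\le\sqrt n/\nu$ and $\rho\le\sqrt\alpha$, and that $\rho=n^{1/2-|a-1|}$ for $\alpha=n^a$.

Following [16], let $\phi(u)$ be the minimum size of a set that contains, for each $v\neq u$, a node strictly closer to $v$ than $u$ is. Edges of length 1 are called *1-edges*. Logarithms have base 2.

**Lemma 1.1.**

1. *A greedy $u$-$v$-path with $k$ edges has length at most $2k\,d(u,v)$. If all distances lie in $[1,2]$, its length is at least $k\,d(u,v)/2$.*
2. *In every profile, $\mathrm{opt}_u\ge\alpha\phi(u)+n-1\ge\nu\alpha/2$.*
3. *For $\beta\le n$, every $\beta$-NE enables greedy routing. If the minimum distance is 1, then it contains all 1-edges in both directions, and $\phi(u)$ is at least the number of nodes at distance 1 from $u$.*

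*Proof.* All nodes of the path are within distance $d(u,v)$ of $v$, so each edge has length at most $2d(u,v)$. The second claim of (1) is immediate.

As stated below, we assume $Z\ge(\alpha+1)n^2$. Buying all edges costs $(\alpha+1)(n-1)<Z/n$. Hence every strategy within factor $n$ of a best response has greedy paths to all nodes, and so has at least $\phi(u)$ edges. Finally, if $d(u,v)$ is the minimum distance, then the only node closer to $v$ than $u$ is $v$ itself. ∎

### 1.2 Discussion of the Model Assumptions

**The Penalty:** In [2], $Z$ is arbitrarily large. We assume $Z\ge(\alpha+1)n^2$ throughout.

**The Scale of $\alpha$:** The stretchcost is a sum of $n-1$ terms. Hence $\alpha=n$, where our lower bound is strongest, means that one link is worth about one unit of average stretch.

**The Dimension:** Our hard Euclidean instances have dimension up to $n-1$. We claim no hardness in fixed dimension.

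**Best Responses:** Computing a best response is an uncapacitated facility location problem, in which first hops are facilities and destinations are clients. It can therefore be approximated within $O(\log n)$ [13]. Our polynomial lower bound is thus not inherited from the hardness of best responses.

### 1.3 Related Work

Network creation games go back to Fabrikant et al. [8]. The stretch objective is due to Moscibroda, Schmid and Wattenhofer [17]. They use shortest paths and prove that deciding whether an exact equilibrium exists is NP-hard. Berger et al. [2] prove the same for greedy paths. Lenzner and Machaira [16] study a variant without stretch. To our knowledge, no published construction improves the factor $\alpha+1$ for general metrics.

We reduce from the Pure-Circuit problem of Deligkas et al. [5]. Free-riding acts as negation in the PPAD-hardness proofs for mixed equilibria of public goods games [18, 7]. Goldberg and Katzman [10] use populations of players to obtain PPAD-hardness of additively approximate pure equilibria. We borrow both ideas. Our difficulty is that the gates must be realized by a metric and must survive a polynomial multiplicative error. For this we use layered path systems with small overlaps, in the spirit of lower bounds for shortcut sets and hopsets [12, 3].

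Networks that enable greedy routing are also called navigable graphs. Their connection to Set Cover, including logarithmic hardness, appears in [4, 15], and Section 2 is a routine argument of this kind. Diwan et al. [6] combine random and near-neighbor edges to obtain two-hop greedy paths with average degree $O(\sqrt{n\log n})$. Lemma 4.1 refines this idea into a trade-off that bounds the number of new edges at every node. Random augmentation of graph metrics is studied in [9].

### 1.4 Our Contribution

Our main result, Theorem 3.9, is that computing an approximate equilibrium with factor $\rho^{1/4}/n^{\varepsilon}$ is PPAD-hard for $\alpha=n^a$ with $1/2<a<3/2$. The hard instances have an $O(1)$-NE, so the obstacle is purely computational.

We complement this with an algorithm for all metrics and all $\alpha$ that achieves factor $O(\log n+\rho^{1/3}\log^{2/3}n)$ (Theorem 4.2). It shows that both endpoints $1/2$ and $3/2$ are sharp. Between them, we leave a gap between the exponents $1/4$ and $1/3$. See Table 1.

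*Table 1. Approximation factors in general metrics for $\alpha=\lceil n^a\rceil$, with rational $a$ and $\varepsilon>0$ fixed.*

| Edge price | Berger et al. | Polynomial time | Hardness |
|---|---|---|---|
| $0<a\le1/2$ | $\alpha+1$ | $O(\log n)$ | $\Omega(\log n)$, NP-hard |
| $1/2<a<3/2$ | $\alpha+1$ | $O(\rho^{1/3}\log^{2/3}n)$ | $\rho^{1/4}/n^{\varepsilon}$, PPAD-hard |
| in particular $a=1$ | $\alpha+1$ | $O(\alpha^{1/6}\log^{2/3}n)$ | $\alpha^{1/8-\varepsilon}$, PPAD-hard |
| $a\ge3/2$ | $\alpha+1$ | $O(\log n)$ | $\Omega(\log n)$, NP-hard |

## 2 1-2 Metrics

**Computational Complexity.** We first pad the Dominating Set reduction of [2] to show that the factor $O(\log n)$ for 1-2-metrics cannot be improved efficiently.

**Theorem 2.1.** *For every rational $a>0$ there is a $c>0$ such that computing a $(c\log n)$-NE in 1-2-metrics with $\alpha=\lceil n^a\rceil$ is NP-hard.*

*Proof.* For some $c_0>0$, it is NP-hard to approximate the domination number $\gamma$ of an $N$-node graph within $c_0\log N$ [19]. Take $r=N^{\lceil1/a\rceil}$ disjoint copies of the graph and an isolated node $u$. Adjacent nodes get distance 1 and all other pairs distance 2. Then $\alpha\ge N$ and $\log n=O(\log N)$.

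Consider a $\beta$-NE with $\beta\le n$. By Lemma 1.1, the set $S_u$ dominates every copy, and all 1-edges are present. The latter gives $\mathrm{opt}_u\le\alpha r\gamma+\frac32rN\le\frac52\alpha r\gamma$. Hence $S_u$ has at most $\frac52\beta\gamma$ nodes in some copy. ∎

## 3 Euclidean Metrics

An instance of Pure-Circuit consists of variables and gates. Each gate involves three distinct variables, and each variable is an output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [5, Theorem 2.1].

We represent each variable by a population of *buyers*. A buyer must reach many targets whose default paths are long, and it can shorten these paths by linking to its *facilities*. This is unnecessary if the preceding population has linked to its own facilities, which gives a negation. In a $\beta$-NE, however, every agent may hold $\beta$ times more edges than it needs, placed arbitrarily. Most of the construction serves to make these edges harmless.

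**Wires.** We replace the gates by directed *wires* of type 1 or 2. A NOR gate becomes a type-1 wire from each input to the output. Now consider a PURIFY gate with input $z$ and outputs $z_1,z_2$. For $\tau=1,2$ we add a variable $z'_\tau$, a type-$\tau$ wire $z\to z'_\tau$, and a type-1 wire $z'_\tau\to z_\tau$. Each variable has one or two incoming wires, and there are no loops. Let $N$ be the total number of variables and wires.

**Parameters.** Fix rationals $a\in(1/2,3/2)$ and $0<b<(1-2|a-1|)/8$. Choose an even integer $K$ such that $aK$ and $bK$ are integers and $K(1/2-|a-1|-4b)\ge9$. For a power of two $q$, let $n=q^K$, $\alpha=n^a$ and $\beta=n^b$. Then $\rho\ge\beta^4q^9$.

We write $X\lesssim Y$ if $X\le(N\log n)^cY$ for a constant $c$ that depends only on $a$ and $b$. Since $\log n=K\log q$, we can choose $q$ polynomial in $N$ such that each of the finitely many hidden factors below is at most $q^{1/4}$. We also let $q$ exceed a suitable constant. In this section, $O(\cdot)$ hides only absolute constants.

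We use the following powers of two.

| Parameter | Role |
|---|---|
| $p=\beta q^2$ | order of a finite field |
| $m=p^3$ | buyers per variable |
| $M=\beta\nu q$ | facilities per buyer |
| $t=n/q$ | targets per wire |
| $\ell=m\nu\alpha/n$ | layers of relays per wire |
| $W=2^h=\sqrt n$ | relays per layer |
| $\lambda=\alpha/\ell$ | number of targets of stretch $\ell$ that cost as much as one edge |

Substituting the definitions, we get
$$t\ell=\frac{m\nu\alpha}{q},\qquad t=p^2M\lambda,\qquad m\le\ell,\qquad M\le\nu\ell,\tag{1}$$
$$\beta\nu\ell=\frac{\beta^4q^6W}{\rho}\le\frac{W}{q^3},\qquad q^2p^4mM=\beta^8q^{17}\nu\le\frac{\rho^2\nu}{q}\le t.\tag{2}$$

The next lemma will amplify the signals on the wires.

**Lemma 3.1.** *Let $X$ be a set whose size is a power of two in $[p^2,n/p^2]$. In polynomial time we can construct an indexed family $\mathcal D(X)$ of $qp^2|X|$ nonempty subsets of $X$ with the following properties.*

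1. *Each member has size $\lesssim1$.*
2. *Each element lies in a fraction $\lesssim1/|X|$ of the members.*
3. *Each subset of $X$ of density at least $1/8$ meets all but a $1/p^2$ fraction of the members.*

*Proof.* We use Zuckerman's sampler [21]. For constant $\eta>0$ and large $g$, it maps at most $\lceil(1+\eta)(g+\log(1/\delta))\rceil$ random bits, in polynomial time, to $D=\mathrm{poly}(g,\log(1/\delta))$ points of $\{0,1\}^g$. For every subset, with probability at least $1-\delta$, the fraction of these points in the subset is within $1/32$ of its density.

Take $2^g=|X|$, $\delta=1/p^2$ and $\eta=1/(2K)$. There are at most $qp^2|X|$ samples, and we repeat them equally often to get exactly this many. Delete from the samples every element that lies in more than a $16D/|X|$ fraction of them. There are at most $|X|/16$ such elements. So a set of density $1/8$ retains density $1/16$, which gives (3). Finally, add one element to each member, using all elements equally often. ∎

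**Nodes.** There is one *center*. Each variable has $m$ *buyers*, and each buyer owns $M$ *facilities*. Each wire has a *block*, which consists of:

- a *hub*;
- $t$ *targets*, and a *gateway* $g_v$ for each target $v$;
- *relays* $(i,y)$ for all *layers* $1\le i\le\ell$ and all $y\in\{0,1\}^h$.

By (2), these are $\lesssim n/q$ nodes. We add dummy nodes to get exactly $n$.

For a variable $z$ with facility set $F_z$, let $\mathcal F_1(z)=\mathcal D(F_z)$. Each member of $\mathcal D(\mathcal F_1(z))$ is a collection of sets of facilities. Let $\mathcal F_2(z)$ be the family of their unions. By (2), the sizes of both families divide $t$, and so does $mM$.

Each target $v$ in the block of a type-$\tau$ wire $z\to z'$ receives three pieces of data.

- **A member of $\mathcal F_\tau(z)$**, where all members are used equally often. Its elements are the *source facilities* of $v$, and their owners are the *providers* of $v$.
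- **A label $(\xi,j)\in\mathbb F_p^3\times[M]$**, where all labels are used equally often. Identify the buyers of $z'$ with the $p^3$ planes $\xi_3=c_0+c_1\xi_1+c_2\xi_2$. The *readers* of $v$ are the buyers whose plane contains $\xi$. Their $j$-th facilities are the *reader facilities* of $v$.
- **A string $\sigma_v\in\{0,1\}^\ell$**, fixed in Lemma 3.2. Give the buyers of $z$ distinct names in $\{0,1\}^h$ and regard them as layer 0. Each provider starts a *route* of $v$. In layer $i$, this route visits $(i,y)$, where $y$ consists of the last $h$ bits of the concatenation of the provider's name and the first $i$ bits of $\sigma_v$.

All routes of $v$ coincide from layer $h$ on. The *exits* of $v$ are $v$, $g_v$, its source facilities, and the relays on its routes in layers $h,\dots,\ell$.

Two distinct planes share at most $p$ of their $p^2$ points. Together with Lemma 3.1, this gives the following facts within each block.

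**(F1)** Each target has $\lesssim1$ source facilities. Each facility is a source facility of $\lesssim t/(mM)=\lambda/p$ targets. Each buyer is a provider of $\lesssim t/m$ targets.

**(F2)** Each target has $m/p$ readers, and each buyer $u$ of $z'$ reads $t/p=pM\lambda$ targets. Each facility of $u$ is a reader facility of exactly $p\lambda$ of these. Every other facility is a reader facility of at most $\lambda$ of them.

**Lemma 3.2.** *In polynomial time we can choose the strings of a block such that the following holds.*

1. *Each relay lies on routes of $\lesssim t/m$ targets.*
2. *Each node is an exit of $\lesssim\lambda/p$ targets, and hence of at most $\lambda$ targets.*
3. *Each node $x$ in a layer $i\ge0$ has a number $J(x)\ge1$ such that, for every relay $x'$ in a layer $\ge i+h$, at most $J(x)$ targets have both $x$ and $x'$ on their routes. The sum of $J(x)$ is $\lesssim W$ over layer 0 and $\lesssim\ell W$ over the relays.*

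*Proof.* Choose the strings uniformly at random. Let $\mu(x)$ be the expected number of targets that have $x$ on a route. In layers $i\ge h$, we have $\mu(x)=t/W\le t/m$. For $1\le i<h$, at most $2^i$ names are compatible with $x$, and the first $i$ bits of a string match with probability $2^{-i}$. So $\mu(x)\lesssim t/m$ by (F1). Also by (F1), $\mu$ sums to $\lesssim t$ over each layer. For $x$ and $x'$ as in (3), the relevant bits are disjoint, so the expected number of common targets is $\mu(x)/W$.

These are at most $2n^2$ counters $X$, each a sum of independent indicators. Hence $\mathbb E\,2^X\le4^{\mathbb EX}$. Fix the bits one by one without increasing the conditional expectation of $\sum_X2^X/\mathbb E\,2^X$. This takes polynomial time, since each indicator depends on at most $2h=\log n$ bits. In the end, every counter satisfies $X\le2\,\mathbb EX+\log(2n^2)$.

This proves (1). It also proves (3) with $J(x)=2\mu(x)/W+\log(2n^2)$, because $t\le W^2$ and $m\le W$. A relay in a layer $\ge h$ is an exit of $\lesssim W$ targets. Since $mM\le\beta\nu\ell q\le W/q$, we have $W\le t/(mM)=\lambda/p$. With (F1), this proves (2). ∎

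**Distances.** Let $H$ be the undirected graph that joins:

- the center to every other node that is not a target;
- the hub of each wire $z\to z'$ to all buyers of $z$;
- in each block, the node named $y_1\dots y_h$ in layer $i<\ell$ to the two relays $(i+1,\,y_2\dots y_h0)$ and $(i+1,\,y_2\dots y_h1)$;
- each gateway $g_v$ to $v$, to the last relay of the routes of $v$, and to all source and reader facilities of $v$.

We write $\deg(u)$ for the degree in $H$. With respect to a target $v$, every other node has the following *level*.

| Node | Level |
|---|---|
| $g_v$ | $0$ |
| relay in layer $i$ on a route of $v$ | $\ell+1-i$ |
| source facility of $v$ | $\ell+1$ |
| provider of $v$ | $\ell+2$ |
| hub of the block of $v$ | $\ell+3$ |
| reader facility of $v$ | $\ell+4$ |
| reader of $v$ | $\ell+5$ |
| center | $\ell+6$ |
| any other node | $\ell+7$ |

A node of level $k$ has distance $1+\frac{k}{3n(\ell+7)}$ from $v$. Two non-targets have distance 1 if they are adjacent in $H$, and distance $1+\frac1{3n}$ otherwise. Thus the 1-edges are exactly the edges of $H$, and a greedy path to a target strictly descends through the levels.

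**Lemma 3.3.** *These distances form a metric that embeds isometrically into $\mathbb R^{n-1}$.*

*Proof.* By Schoenberg's criterion [20], it suffices to show $\sum_{u,w}y_uy_wd(u,w)^2\le0$ whenever $\sum_uy_u=0$. For $u\ne w$ we have $0\le d(u,w)^2-1\le1/n$. So the sum is at most $-\|y\|_2^2+\|y\|_1^2/n\le0$. ∎

In a given network, a target is *covered* if one of its providers has an edge to one of its source facilities. Let $V_u$ be the set of uncovered targets of which $u$ is the hub or a reader. This set does not depend on the strategy of $u$. For a facility $f$, let $R_f$ be the set of uncovered targets that have $f$ as a reader facility. The sets $R_f$ of the facilities of a buyer $u$ partition $V_u$.

The *default strategy* of an agent consists of its 1-edges. A target also links to the center, and a buyer also links to the hubs of its incoming wires.

**Lemma 3.4.** *Suppose that all 1-edges are built. If $u$ plays its default strategy plus a set $Y$ of its own facilities, then its cost is*
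$$O\Big(\alpha\deg(u)+n+\alpha|Y|+\ell\,\Big|V_u\setminus\bigcup_{f\in Y}R_f\Big|\Big).$$

*Proof.* The default strategy has at most $\deg(u)+2$ edges. Every non-target is reached directly or via the center. For a target $v$ there are three cases.

- If $u$ lies on a route of $v$, it follows this route and needs at most $\ell+2$ edges. There are $\lesssim t/m$ such targets. By (1), they cost $\lesssim\nu\alpha/q$ in total, which is at most $\nu\alpha\le\alpha+n$.
- If $u$ is the hub or a reader of $v$, it needs at most $\ell+4$ edges via the hub and a route. If $v$ is covered, five edges via the hub, a provider, a source facility and $g_v$ suffice. If $v\in R_f$ with $f\in Y$, three edges via $f$ and $g_v$ suffice.
- Otherwise, $u$ is $g_v$, is adjacent to $g_v$ in $H$, or reaches $g_v$ via the center. So three edges suffice.

All these paths are greedy, and Lemma 1.1 bounds their stretch. ∎

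**Equilibrium Existence.** We first show that our instances have very good approximate equilibria.

**Theorem 3.5.** *There is an absolute constant $C$ such that every constructed instance has a $C$-NE.*

*Proof.* For a set $Y$ of facilities, let all agents play their default strategy, and let each buyer also link to its facilities in $Y$. Then a target is covered exactly if one of its source facilities is in $Y$. We claim that some $Y$ satisfies
$$f\in Y\implies|R_f|\ge\lambda,\qquad f\notin Y\implies|R_f|\le4\lambda.\tag{3}$$

Put each facility $f$ into $Y$ independently with probability $\pi_f$. By Brouwer's theorem, we can choose these probabilities such that
$$\pi_f=\min\{1,\max\{0,\ \mathbb E|R_f|/\lambda-2\}\}\quad\text{for all }f.$$
Then $\pi_f>0$ implies $\mathbb E|R_f|>2\lambda$, and $\pi_f<1$ implies $\mathbb E|R_f|<3\lambda$.

By (F1), each target shares a source facility with $\lesssim\lambda/p$ others. Greedy coloring thus splits $|R_f|$ into $\Delta\le\lambda/q$ sums, each of independent indicators. As in [14], Hölder's inequality yields
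$$\mathbb E\,e^{\theta|R_f|/\Delta}\le\exp\big((e^\theta-1)\,\mathbb E|R_f|/\Delta\big)\quad\text{for all real }\theta.$$
So the Chernoff bounds apply to $|R_f|/\Delta$, and each implication in (3) fails with probability at most $e^{-\lambda/(9\Delta)}\le e^{-q/9}$. A union bound proves the claim.

Fix such a set $Y$. By Lemma 1.1, we have $\alpha\deg(u)+n=O(\mathrm{opt}_u)$. So Lemma 3.4 settles all agents except hubs and buyers.

Let $u$ be a hub or a buyer, let it deviate to a strategy $S$, and let $v\in V_u$. Suppose that $S$ contains no exit of $v$ and, if $u$ is a buyer, no reader facility of $v$. Then every greedy path from $u$ to $v$ passes through all layers $h,\dots,\ell$. Since $h\le\ell/2$, the stretch is at least $\ell/4$.

The set $V_u$ meets at most two blocks. By Lemma 3.2 and (F2), each node of $S$ that is not a facility of $u$ exempts at most $2\lambda$ targets from this bound. Let $V'$ be obtained from $V_u$ by removing the sets $R_f$ of the facilities of $u$ in $S$. The cost of $S$ is then at least
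$$\alpha|S|+\frac\ell4\big(|V'|-2\lambda|S|\big)=\frac\alpha2|S|+\frac\ell4|V'|.$$

For a hub, this gives $\mathrm{opt}_u\ge\ell|V_u|/4$. For a buyer, it gives $\mathrm{opt}_u\ge\frac14\sum_f\min\{\alpha,\ell|R_f|\}$, where the sum is over its facilities. In both cases, Lemma 3.4 and (3) show that the current cost of $u$ is $O(\mathrm{opt}_u)$. ∎

**Computational Complexity.** Now fix any $\beta$-NE. By Lemma 1.1, it contains all 1-edges. We bound $\mathrm{opt}_u$ by Lemma 3.4, where a buyer takes all its facilities. A relay outside layer $\ell$ has degree at most 5 in $H$, a buyer has degree $\lesssim1$, and a hub has degree $m+1$. With (1), we obtain
$$|S_u|\le\frac{c_u(\mathbf s)}{\alpha}\lesssim\begin{cases}\beta\nu&\text{for a relay outside layer }\ell,\\ \beta M&\text{for a buyer},\\ \beta m\nu&\text{for a hub.}\end{cases}\tag{4}$$

Call a target $v$ *spoiled* if one of the following holds:

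- its hub has an edge to an exit of $v$;
- a node in a layer $0\le i<\ell$ on a route of $v$ has an edge to $v$, to $g_v$, or to a relay in a layer $\ge i+h$ on a route of $v$.

**Lemma 3.6.** *At most $t/8$ targets of each block are spoiled.*

*Proof.* We combine (4) with Lemma 3.2. The hub spoils $\lesssim\beta m\nu\cdot t/(mM)=t/q$ targets. Each edge of a node $x$ in a layer $i<\ell$ spoils at most $J(x)$ targets. By (1) and (2), these edges together spoil
$$\lesssim\beta M\cdot W+\beta\nu\cdot\ell W\le2\beta\nu\ell W\le2W^2/q^3\le t/q$$
targets. ∎

A variable is *high* if at least $mM/8$ of its facilities receive an edge from their owner. It is *low* if its buyers have at most $mM/\sqrt q$ edges in total. No variable is both. A wire is *weak* if less than a $1/8$ fraction of its targets is covered. It is *strong* if at least a $1-1/p^2$ fraction is covered.

**Lemma 3.7.** *A variable with a weak incoming wire is high. A variable whose incoming wires are all strong is low.*

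*Proof.* Consider the block of a weak incoming wire. Call a target *slow* if it is neither covered nor spoiled. By Lemma 3.6, at most $t/4$ targets are not slow. By (F2) and Markov's inequality, at least half of the buyers of our variable read at least $pM\lambda/2$ slow targets. Let $u$ be such a buyer.

Let $v$ be a slow target read by $u$. Consider a greedy $u$-$v$-path whose first hop is neither an exit nor a reader facility of $v$. This hop is the hub, a provider, or a relay in a layer below $h$ on a route of $v$. Count $u$ and the hub as layer 0. Since $v$ is slow, the path must reach layer $\ell$, and each edge until then advances by fewer than $h$ layers. So the path has at least $\ell/h$ edges.

Hence each slow target read by $u$ is of one of three kinds.

1. Its stretch from $u$ is at least $\ell/(2h)$. By (4), there are $\lesssim\beta M\alpha/\ell=\beta M\lambda$ such targets.
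2. Agent $u$ links to one of its exits, or to one of its reader facilities that $u$ does not own. By (4), Lemma 3.2 and (F2), there are $\lesssim\beta M\lambda$ such targets.
3. Agent $u$ links to its own reader facility of this target.

Since $\beta=p/q^2$, at least $pM\lambda/4$ targets are of the third kind. Each facility of $u$ serves $p\lambda$ targets of the block, so $u$ links to at least $M/4$ of its facilities. Thus the variable is high.

Now let all incoming wires be strong. By (F2), the sizes $|V_u|$ of the buyers sum to at most $2\cdot\frac t{p^2}\cdot\frac mp=2t$. Lemma 3.4 with $Y=\emptyset$ gives $\sum_u\mathrm{opt}_u\lesssim m\nu\alpha+t\ell\lesssim m\nu\alpha$. So the buyers have $\lesssim\beta m\nu=mM/q$ edges in total, and the variable is low. ∎

**Lemma 3.8.** *All outgoing wires of a high variable are strong, and all outgoing wires of a low variable are weak. For every variable, its outgoing type-1 wires are weak or its outgoing type-2 wires are strong.*

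*Proof.* Call a set of facilities *covered* if the owner of one of its elements has an edge to one of its elements. Supersets of covered sets are covered. Let $\kappa_\tau$ be the fraction of covered members of $\mathcal F_\tau(z)$. This is also the fraction of covered targets on each outgoing type-$\tau$ wire of $z$.

If $\kappa_1\ge1/8$, then Lemma 3.1 for $X=\mathcal F_1(z)$ gives $\kappa_2\ge1-1/p^2$. This proves the last claim.

If $z$ is high, then Lemma 3.1 for $X=F_z$ gives $\kappa_1\ge1-1/p^2$, and hence also $\kappa_2\ge1-1/p^2$.

By (F1), a single edge covers a fraction $\lesssim1/(mM)$ of either family. So if $z$ is low, then $\kappa_1,\kappa_2\lesssim1/\sqrt q$, and both are less than $1/8$. ∎

This yields our main result.

**Theorem 3.9.** *Let $a\in(1/2,3/2)$ be rational and let $0<b<(1-2|a-1|)/8$. Computing an $n^b$-NE is PPAD-hard for $\alpha=n^a$. This holds even for instances that have a $C$-NE, embed into $\mathbb R^{n-1}$, and have all distances in $[1,1+1/n]$.*

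*Proof.* By increasing $b$, we may assume that it is rational. Our construction takes polynomial time. By Lemma 3.3 and Theorem 3.5, it has the stated properties. Given a $\beta$-NE, assign 0 to high variables, 1 to low variables, and $\bot$ to the rest. We check the gates using Lemmas 3.7 and 3.8.

If both inputs of a NOR gate are high, then both wires are strong and the output is low. If one input is low, then its wire is weak and the output is high.

Consider a PURIFY gate with input $z$. If $z$ is high, then $z'_1,z'_2$ are low and $z_1,z_2$ are high. If $z$ is low, then $z'_1,z'_2$ are high and $z_1,z_2$ are low. In any case, the wire $z\to z'_1$ is weak or the wire $z\to z'_2$ is strong. The former makes $z'_1$ high and $z_1$ low. The latter makes $z'_2$ low and $z_2$ high. So the assignment solves the Pure-Circuit instance. ∎

## 4 General Metrics

Both lower bounds apply to general metrics. We now give an algorithm. Our reduction used paths with almost $\sqrt n/k$ edges that withstand $k$ additional edges per relay. The next lemma shows that much longer paths can always be shortened.

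**Lemma 4.1.** *Let $G$ enable greedy routing, let $W=\lceil\sqrt n\rceil$, and let $1\le k\le W$ be an integer. In polynomial time we can add at most $2k$ outgoing edges per node such that every pair has a greedy path with $O(W\log^2n/k)$ edges.*

*Proof.* For each node $v$, order all nodes by their distance to $v$, breaking ties arbitrarily. For a set $X$, let the *rank* $r_X(x,v)$ be the number of nodes of $X$ that do not come after $x$ in this order.

Let $X_0=\mathcal P$. For $x\in X_j$, define the list
$$L_j(x)=\{v: r_{X_j}(x,v)\le2|X_j|/W\}.$$
Each $v$ lies in at most $2|X_j|/W$ of these lists, so their average size is at most $2W$. Let $X_{j+1}$ consist of the nodes whose list is larger than $4W$. The other nodes of $X_j$ have *class* $j$. Since $|X_{j+1}|\le|X_j|/2$, there are at most $1+\log n$ classes.

Each node $x$ of class $j$ draws $k$ independent uniform samples from $X_j$, and another $k$ from $L_j(x)$ if this list is nonempty. It links to all samples other than itself.

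Consider the following walk to $v$. Suppose that it is at a node $x\ne v$ of class $j$, and let $r=r_{X_j}(x,v)$.

- If $v\in L_j(x)$, the step *succeeds* if $v$ was drawn from the list. The walk then moves to $v$.
- If $v\notin L_j(x)$ and $r\ge2$, the step succeeds if some sample from $X_j$ has rank at most $r/2$ in $X_j$. The walk moves to the first such sample, provided that it is strictly closer to $v$ than $x$ is.
- If $v\notin L_j(x)$ and $r=1$, the step always succeeds.

If no move has been specified, the walk follows a fixed edge of $G$ to a node strictly closer to $v$.

The walk is greedy, so no rank ever increases. A success either reaches $v$ or reduces the rank in $X_j$ to at most $\lfloor r/2\rfloor$. This includes the case that the sample is tied with $x$, because the next node then precedes the sample. So there are at most $s=O(\log^2n)$ successes.

In the first two cases, a single draw succeeds with probability at least $1/(4W)$. For the second case, this follows from $\lfloor r/2\rfloor\ge r/3>2|X_j|/(3W)$. The walk never revisits a node. So, given the past, each step succeeds with probability at least $\pi=k/(8W)$.

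The number $T$ of steps is therefore dominated by a sum of $s$ independent geometric variables with parameter $\pi$. For $\zeta=1/(1-\pi/2)$, this gives $\mathbb E\,\zeta^T\le2^s$.

Now fix the draws one by one without increasing the conditional expectation of the sum of $\zeta^T$ over all pairs. This expectation can be computed by dynamic programming along the order of each $v$. In the end, every pair satisfies $\zeta^T\le n^22^s$, and hence $T=O(\log^2n/\pi)$. ∎

**Approximate Equilibria.** Once all stretches are bounded, each agent has only few very profitable edges left. We add these by the usual threshold rule from local search for facility location [1], which was brought to network creation in [11].

**Theorem 4.2.** *In every metric and for every $\alpha>0$, an $O(\log n+\rho^{1/3}\log^{2/3}n)$-NE can be computed in deterministic polynomial time.*

*Proof.* Let $\beta\ge1$ be an integer of order $\log n+\rho^{1/3}\log^{2/3}n$. We add edges in three phases.

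1. Each agent $u$ runs the greedy Set Cover algorithm. This gives at most $(1+\ln n)\phi(u)$ neighbors that include, for each $v\ne u$, a node closer to $v$ than $u$. Greedy routing is now enabled.
2. We apply Lemma 4.1 with $k=\min\{\lceil\sqrt n\rceil,\lceil\beta\nu\rceil\}$. By Lemma 1.1, all stretches are now at most $\Lambda=O\big((1+\sqrt n/(\beta\nu))\log^2n\big)$.
3. While some agent can lower its stretchcost by more than $\beta\alpha$ by adding one edge, it does so.

Stretchcosts never increase. So each agent spends at most $n\Lambda/\beta$ in the third phase. Since $n^{3/2}/\nu=\rho\nu\alpha$, we have
$$\frac{n\Lambda}{\beta}=O\Big(\frac{n\log^2n}{\beta}+\frac{\rho\nu\alpha\log^2n}{\beta^2}\Big)=O(\beta\nu\alpha).$$
The first two phases cost $O(\alpha\phi(u)\log n+\beta\nu\alpha)$. By Lemma 1.1, the edgecost of $u$ is thus $O(\beta\,\mathrm{opt}_u)$.

Let $\mathrm{sc}(S)$ be the stretchcost of $u$ if it plays $S$ against the final profile. A greedy path never returns to $u$. So each stretch is a minimum, over the first hops in $S$, of values that do not depend on $S$. Hence adding several edges saves at most the sum of their individual savings. For a best response $S^*$, we get
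$$\mathrm{sc}(S_u)\le\mathrm{sc}(S_u\cup S^*)+\beta\alpha|S^*|\le\mathrm{sc}(S^*)+\beta\alpha|S^*|\le\beta\,\mathrm{opt}_u.\qquad∎$$

The factor is $O(\log n)$ if $\alpha=O(\sqrt n)$ or $\alpha=\Omega(n^{3/2})$. It is always $O(\log n+\min\{\alpha,n\}^{1/6}\log^{2/3}n)$. Together with Theorems 2.1 and 3.9, this proves all entries of Table 1.

## 5 Conclusion

The factor $\alpha+1$ of Berger et al. can be lowered efficiently to $\alpha^{1/6}$, up to logarithmic factors in $n$. It cannot be lowered to $\alpha^{1/8-\varepsilon}$ unless PPAD is solvable in polynomial time. Under the same assumption, no efficiently computable dynamics can always reach such an equilibrium in polynomially many steps, even on instances that have an $O(1)$-NE.

The main open problem is to close the gap between $\rho^{1/4}$ and $\rho^{1/3}$. It would also be interesting to find the smallest Euclidean dimension in which polynomial hardness occurs. Finally, our reduction uses the greedy constraint to decide who may free-ride on whom, so it does not cover the shortest-path model of [17].
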